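# The Competitive Ratio of Metrical Task Systems with $k$ Agents Is $\Theta(n/k+\log^2 n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how much randomness is needed for online decision making with switching costs. Our model is a metrical task system with $n$ states, served by a team of $k$ deterministic agents who pay their average cost. Equivalently, a single agent draws $\log k$ random bits for the entire input. One agent has competitive ratio $2n-1$. Cosson and Massoulié showed that $n^2$ agents reach the randomized ratio $O(\log^2 n)$, and the trade-off in between was left open. We prove that $k$ agents are $O(n/k+\log^2 n)$-competitive on every $n$-point metric. This is tight in the worst case for all $n$ and $k$, and tight on every metric for $k\le n/\log^2 n$. In particular, the number of random bits, or advice bits, needed for the optimal randomized ratio is $\log n-2\log\log n\pm O(1)$.

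## 1 Introduction

Many online learning problems charge the learner for changing its decision. For example, a prediction service may choose among several models, and loading a new one takes time. A device may choose among power modes, and each transition takes energy. *Metrical task systems* (Borodin et al., 1992) are the standard model of such problems. The learner faces $n$ experts, pays a metric cost to switch between them, and competes with the best sequence of experts in hindsight.

Randomization helps exponentially in this model. The deterministic competitive ratio is $2n-1$ on every metric (Borodin et al., 1992), while the worst-case randomized ratio is $\Theta(\log^2 n)$ (Bubeck et al., 2021, 2023). The usual randomized algorithms, however, toss new coins forever, and their guarantees assume that the costs do not react to the outcomes.

**Teams of agents.** Cosson and Massoulié (2024) proposed to interpolate between the two extremes. A service with $k$ replicas can place each replica deterministically and pay the average cost. The guarantee of such a team holds even if the costs react to its positions. A team of $2^b$ agents is also the same as one agent with $b$ random bits.

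Cosson and Massoulié proved that $n^2$ agents are $O(\log^2 n)$-competitive. They also proved that this ratio needs $\log n-O(\log\log n)$ bits, which leaves a quadratic gap in the size of the team. This raises two questions:

> *(1) How many agents are needed to match full randomization?*
>
> *(2) What is the best competitive ratio of a smaller team?*

**Contributions.** Section 2 defines the model. In Section 3, we round any randomized algorithm to $n$ agents with a constant-factor loss. In Section 4, we build on this to get, on every metric and for every $k$, a team whose *total* cost is
$$O(n+k\log^2 n)\cdot \mathrm{OPT}$$
up to an additive constant. Thus $n/\log^2 n$ agents together pay only a constant times what one deterministic agent can be forced to pay. Known lower bounds match this. The answer to (1) is $\Theta(n/\log^2 n)$, and the answer to (2) is $\Theta(n/k)$.

**Related Work.** The closest work is that of Cosson and Massoulié (2024). Our rounding step smooths their optimal transport potential with an electrical network due to Coppersmith et al. (1993). We use the algorithm of Coester and Lee (2019) as a black box. Appendix A discusses further work and the origins of the other techniques.

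## 2 Problem Setup

**Task systems.** Let $(X,d)$ be a metric space with $n\ge2$ points, diameter $\Delta$, and a given starting point. At step $t=1,\dots,H$, a *task* $c_t:X\to\mathbb R_+$ is revealed. An agent at $y_{t-1}$ then picks $y_t$. It pays the *movement cost* $d(y_{t-1},y_t)$ and the *service cost* $c_t(y_t)$. We write $\mathrm{OPT}$ for the least total cost of any path.

**Teams.** A team consists of $k$ deterministic online algorithms. It is $\alpha$-*competitive* if, on every input, the average cost of its members is at most $\alpha\,\mathrm{OPT}+\beta$. Here and below, $\beta$ denotes a quantity that may depend on $X$, $d$ and $k$, but not on the tasks or on $H$. Its value may change from line to line. Let $\mathrm{CR}_k(X)$ be the infimum of the achievable $\alpha$. Let $\mathrm{CR}_\infty(X)$ be the same infimum for the expected cost of a randomized algorithm on inputs fixed in advance.

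Logarithms are in base two, $O(\cdot)$ hides absolute constants, and $B(i,\rho)$ is a closed ball. We write $W$ for the optimal transport (Wasserstein-1) distance. A *scale* is a number $2^j$ with $j\in\mathbb Z$.

**Work functions.** Let $w_0\equiv0$ and
$$w_t(i)=\min_{j\in X}\{w_{t-1}(j)+c_t(j)+d(j,i)\},$$
and let $\pi_t(i)$ be a minimizer. Each $w_t$ is $1$-Lipschitz, $w_t\ge w_{t-1}$, and $\min w_H\le\mathrm{OPT}$. For $j=\pi_t(i)$ we have $w_t(j)\le w_{t-1}(j)+c_t(j)=w_t(i)-d(i,j)\le w_t(j)$. Hence
$$c_t(j)=w_t(j)-w_{t-1}(j)\qquad\text{and}\qquad d(i,j)=w_t(i)-w_t(j).\tag{1}$$
We call $i$ *fresh* at step $t$ if $w_t(i)\le w_t(j)+d(i,j)/2$ for all $j$. Every minimizer of $w_t$ is fresh. By Eq (1), a fresh point satisfies $\pi_t(i)=i$.

**Known results.** We use the following four theorems.

- **(F1)** On every $n$-point metric, the optimal deterministic competitive ratio is $2n-1$ (Borodin et al., 1992).
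- **(F2)** There are $n$-point metrics with $\mathrm{CR}_\infty(X)=\Omega(\log^2 n)$ (Bubeck et al., 2023).
- **(F3)** Every $n$-point metric has a random ultrametric $\tau\ge d$ with $\mathbb E\,\tau(i,j)\le O(\log n)\,d(i,j)$ for all $i,j$ (Fakcharoenphol et al., 2004). By Carathéodory's theorem, we may assume that $\tau$ has finite support.
- **(F4)** On every $n$-point ultrametric, some randomized algorithm has expected service cost at most $\mathrm{OPT}+\beta$ and expected movement cost at most $O(\log n)\,\mathrm{OPT}+\beta$ (Coester and Lee, 2019).

**Technical Challenges.** A natural plan is to let the team imitate the distribution of a randomized algorithm. The first difficulty is that mass may leave a point in $n$ tiny streams, none of which can carry a whole agent. This is the source of the second factor $n$ in the bound $n^2$. We remove it in Section 3.

The second difficulty is that $k\ll n$ agents cannot imitate a distribution spread over $n$ points. In Section 4 we therefore group the points, and we let each agent serve a group deterministically. A group of $T$ points may multiply the service cost by $T$. By (F4), we can afford this for $T\approx\log^2 n$. But the diameter of a group can be much larger than the distance at which the optimal path escapes from it, and a group may have to span $T$ different scales. A tight bound requires that neither effect cost more than a constant factor.

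## 3 Rounding with Linearly Many Agents

In this section, we make $k$ agents follow a changing distribution on an $m$-point metric space $Z$. We allow general integer capacities, because Section 4 needs them. All proofs appear in the appendix.

### 3.1 Finding a Network

Give each pair $e=\{i,j\}$ of $Z$ a weight $\theta_e\ge0$, and write $d_e=d(i,j)$. The Laplacian $L$ of these weights is the symmetric matrix with $u^\top Lu=\sum_{\{i,j\}}\theta_{\{i,j\}}(u(i)-u(j))^2$.

**Lemma 1** (Coppersmith et al., 1993). *There are weights with $\sum_e\theta_ed_e=m-1$ such that $(u(i)-u(j))^2\le d(i,j)\,u^\top Lu$ for all $u\in\mathbb R^Z$ and all $i,j\in Z$.*

Fix such weights and let $\eta(z)=\sum_{e\ni z}\theta_ed_e$. Then $\sum_z\eta(z)=2(m-1)$, and $|(Lf)(z)|\le\eta(z)$ for every $1$-Lipschitz $f$. For $y\in\mathbb R^Z$ with zero sum, define
$$\Phi(y)=\max_{f\ 1\text{-Lipschitz}}\Big\{\langle f,y\rangle-\tfrac12f^\top Lf\Big\}\ \ge 0.\tag{2}$$
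Without the quadratic term, this is the cost of transporting the positive part of $y$ to its negative part. The quadratic term makes it profitable to move a whole agent along even a tiny stream.

### 3.2 Moving the Agents

Fix a *slack* $b:Z\to\mathbb R_+$ and set
$$M=k+\sum_zb(z)+2(m-1).\tag{3}$$
We start with a distribution $x_0$ on $Z$ and any placement of the agents in $Z$. At step $t$, we receive a distribution $x_t$ and nonnegative integer capacities that satisfy
$$\mathrm{cap}_t(z)\ge Mx_t(z)-b(z).\tag{4}$$
Let $Y(z)$ be the current number of agents at $z$.

**Algorithm 1: Rebalancing at step $t$**

While some $i$ has $Y(i)>\mathrm{cap}_t(i)$:

1. Let $f$ attain the maximum in Eq (2) for $y=Y+b+\eta-Mx_t$.
2. Find $j$ with $Y(j)<\mathrm{cap}_t(j)$ and $f(i)-f(j)=d(i,j)$.
3. Move one agent from $i$ to $j$.

**Theorem 1.** *The point $j$ in line 2 always exists, and step $t$ ends with $Y\le\mathrm{cap}_t$. The agents move a total distance of at most $2M\sum_tW(x_{t-1},x_t)+\beta$.*

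Taking $Z=X$ already improves $n^2$ to $n$.

**Corollary 1.** *For every $n$-point metric and every $k$, we have $\mathrm{CR}_k(X)\le2(1+3n/k)\,\mathrm{CR}_\infty(X)$.*

## 4 Serving with Fewer Agents than States

We now treat every team size. Let
$$T=\lceil\log^2n\rceil\qquad\text{and}\qquad\sigma=2\lceil\log T\rceil .$$
By (F1), we may assume that $n$ exceeds an absolute constant, so that $\sigma\ge4$ and $16\sigma\le T\le n$. The construction has three ingredients.

(1) *Stations.* We choose at most $n/T$ centers and attach small sets of points, called stations, to them (Section 4.1).

(2) *Trips.* A trip is a deterministic path that leaves a center, serves tasks in one station, and comes back (Section 4.2).

(3) *A guide.* The distribution of a simulated randomized algorithm determines how many trips run in each station (Section 4.3).

The agents ride on trips. Between trips, Algorithm 1 moves them among the centers (Section 4.4).

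### 4.1 Finding the Stations

**Choice of centers.** Let $r(i)>0$ be the least radius with $|B(i,r(i))|\ge T$. The function $r$ is $1$-Lipschitz. Let $\lambda(i)$ be the scale with $\lambda(i)\le r(i)<2\lambda(i)$.

Scan the points in nondecreasing order of $r$. Keep $i$ if $B(i,r(i))$ is disjoint from the balls of the points already kept. The kept points form the set $Z$ of *centers*.

For scales $\lambda$ below the least distance in $X$, let $Z_\lambda=Z$. For larger scales, let $Z_\lambda$ be a maximal subset of $Z_{\lambda/2}$ with pairwise distances greater than $\lambda$. Let $z(i)$ be a point of $Z_{\lambda(i)}$ nearest to $i$.

**Light and heavy regions.** Define
$$P(z,\lambda)=\{i:z(i)=z,\ \lambda(i)=\lambda\},\qquad N(z,\lambda)=\{j:d(j,P(z,\lambda))\le\lambda/2\}.$$
A *region* is a pair $(z,\lambda)$ with $P(z,\lambda)\ne\emptyset$. It is *isolated* if no other point of $Z_\lambda$ lies in $B(z,13\lambda)$. It is *light* if it is isolated and $|N(z,\lambda)|\le T$. Otherwise it is *heavy*. A point $i$ is light or heavy according to its region $(z(i),\lambda(i))$.

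**Lemma 2.** *We have $|Z|\le n/T$, and $d(i,z(i))\le6\lambda(i)$ for all $i$. The sets $N(z,\lambda)$ of the light regions have total size at most $3n$. There are at most $13n/T$ heavy regions.*

The neighborhoods of heavy regions may be large or overlap heavily. We cover the heavy points by other sets, which are cheap to traverse.

**Lemma 3.** *There is a family of sets $S\subseteq X$, called cells, each with a center $z\in Z$, a scale $p$ and a weight $\mu\in[T/\sigma,3T]$, such that:*

*(a) Each cell has $|S|\le\mu$ and $S\subseteq B(z,8\sigma p)$. Its points can be ordered so that consecutive distances sum to at most $\mu p$.*

*(b) For every heavy point $i$, some cell contains $B(i,p/4)$, where $p$ is the scale of that cell.*

*(c) The weights sum to at most $99n$.*

**Stations and towers.** A *station* $s$ is a light region or a cell. We write $z_s$ for its center. Its *height* $h_s$ is $7\lambda$ for a light region and $8\sigma p$ for a cell. The set $N(z,\lambda)$ or $S$ of the station lies in $B(z_s,h_s)$.

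We arrange the stations in ordered lists called *towers*.

- Each cell is a tower by itself and keeps its weight $\mu$.
- For each center, list its light regions by increasing scale. Cut the list into towers, closing a tower as soon as its sets $N(z,\lambda)$ have total size at least $T$. This total is then below $2T$. Give each such tower the weight $\mu=3T$.

There are at most $|Z|+3n/T\le4n/T$ towers of the second kind. Therefore
$$\sum_{\text{towers}}\mu\le111n.\tag{5}$$
Heights at least double along a tower. We write $s'\le s$ if $s'$ equals $s$ or precedes it in the same tower. For a station $s$, let $\mu_s$ be the weight of its tower, and let $\kappa_s=3T/\mu_s\ge1$.

Each point $i$ gets a *home station* $s(i)$ and a *radius* $\rho(i)$. For a light point, these are its region and $\lambda(i)/4$. For a heavy point, they are the cell of Lemma 3(b) and $p/4$. The *fee* of $i$ is $R(i)=\kappa_{s(i)}h_{s(i)}$. From the definitions,
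$$d(i,z_{s(i)})\le R(i)\le96\sigma^2\rho(i)=O(\log n)\,\rho(i).\tag{6}$$

### 4.2 Trips and Their Prices

A trip is *launched* in an *open* station $s$. It then leaves $z_s$ and serves the current task. At each later step it is either *advanced* or *recalled*. An advanced trip either serves the task or *expires*. A trip that expires or is recalled returns to $z_s$ without serving the task, and ends. Its cost is its total movement and service cost.

We bound this cost through a *price* $A_t(s)\ge0$, which depends only on $c_1,\dots,c_t$.

**Trips in a cell.** In each cell, we simulate the following algorithm at all times.

**Lemma 4.** *Each cell $S$ has a deterministic online algorithm, its sweeper, that stays in $S$ and satisfies the following. Let $o_{t_1},\dots,o_{t_2}$ be any path in $S$, and let $C=\sum_{t=t_1}^{t_2}c_t(o_t)+\sum_{t=t_1+1}^{t_2}d(o_{t-1},o_t)$. Then the sweeper pays at most $16\mu p+9\mu C$ in steps $t_1,\dots,t_2$.*

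The additive term involves the scale $p$ and not the diameter of the cell. This is what allows the optimal path to enter and leave cells often.

A cell is always open. Its price $A_t(s)$ is the cost of its sweeper at step $t$. A trip in a cell follows the sweeper and never expires.

**Trips in a light region.** A light region $s=(z,\lambda)$ is open at step $t$ if some point $i$ with $d(i,P(z,\lambda))\le\lambda/4$ is fresh. A trip launched there serves its first task at such a point $i$. When it is advanced from a point $y$ at step $t$, it moves to $\pi_t(y)$ if $\pi_t(y)\in B(i,\lambda/4)$. Otherwise it expires. The price is
$$A_t(s)=\sum_{s'\le s}\ \sum_{j\in N(s')}\big(w_t(j)-w_{t-1}(j)\big).$$
Prices are nondecreasing along every tower.

**Lemma 5.** *Consider a trip in a station $s$. Let $A$ be the sum of $A_t(s)$ over the steps at which it is launched or advanced. If the trip expires, it costs at most $115A$. Otherwise it costs at most $3A+2h_s$.*

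### 4.3 The Guide

Define auxiliary tasks on $X$ by
$$a_t(i)=\begin{cases}A_t(s(i))/\mu_{s(i)}&\text{if $s(i)$ is open at step $t$,}\\ \infty&\text{otherwise.}\end{cases}$$
Let $D(i,j)=d(i,j)+R(i)+R(j)$ for $i\ne j$, and let $D(i,i)=0$.

**Lemma 6.** *There is a randomized online algorithm $\xi_0,\xi_1,\ldots\in X$, the guide, such that $s(\xi_t)$ is open at every step $t\ge1$ and*
$$\mathbb E\sum_ta_t(\xi_t)\le O(1)\,\mathrm{OPT}+\beta,\qquad\mathbb E\sum_tD(\xi_{t-1},\xi_t)\le O(\log^2n)\,\mathrm{OPT}+\beta .$$

**Proof Technique.** Running a general-metric algorithm on $D$ would multiply the overhead $\sigma^2$ of the fees by the distortion $\log n$ of (F3). We instead use the fact that $\max\{\tau(i,j),R(i),R(j)\}$ is again an ultrametric. The two overheads then add, and the smaller one is absorbed.

### 4.4 The Team and Its Competitive Ratio

The team uses only the law of $\xi_t$, which is a deterministic function of $c_1,\dots,c_t$. For $z\in Z$, let $b(z)$ be the sum of $2\mu/(3T)$ over the towers centered at $z$. Define $M$ by Eq (3) with $m=|Z|$. By Eq (5) and Lemma 2,
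$$M\le k+76n/T.\tag{7}$$
Let $x_t$ be the law of the center $z_{s(\xi_t)}$, and put
$$m_t(s)=M\Pr[s(\xi_t)=s],\qquad G_t(s)=\kappa_s\sum_{s'\ge s}m_t(s').$$
Each tower has *slots* $q=1,2,\dots$, and each slot holds at most one running trip. An agent that is not riding a trip is *idle* at a center. Initially all slots are empty, and the agents move to an arbitrary center.

**Algorithm 2: The team at step $t$**

1. Update $w_t$, the sweepers, the prices and the law of $\xi_t$.
2. For each running trip, say in slot $q$ and station $s$: recall it if $G_t(s)<q$, and advance it otherwise. The rider of a trip that ends becomes idle at $z_s$.
3. For each empty slot $q$ of each tower: launch a trip in the last station $s$ of the tower with $G_t(s)\ge q+1$, if there is one.
4. Let $\mathrm{cap}_t(z)$ be the number of running trips with center $z$. Count each rider as being at the center of its trip. Run Algorithm 1 on $Z$, moving only idle agents.
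5. Each idle agent boards a different unoccupied running trip of its center. Every agent serves $c_t$ at the position of its trip.

**Theorem 2.** *For every $n$-point metric and every $k\ge1$, Algorithm 2 is well defined, and its agents pay at most $O(n+k\log^2n)\,\mathrm{OPT}+\beta$ in total. Consequently,*
$$\frac{2n-1}{k}\le\mathrm{CR}_k(X)\le O\Big(\frac nk+\log^2n\Big)\qquad\text{and}\qquad\sup_{|X|=n}\mathrm{CR}_k(X)=\Theta\Big(\frac nk+\log^2n\Big).$$

**Proof Sketch.** Each trip carries at most one agent during its life. It therefore suffices to pay for all trips and for the moves between centers. The prices of the trips sum to $O(MT)$ times the service cost of the guide. A recall requires $G_t(s)$ to drop by a full unit, so the fees pay for the recalls. Theorem 1 pays for the moves between centers. By Lemma 6, each of the three terms is $O(M\log^2n)\,\mathrm{OPT}+\beta$.

An algorithm with $b$ bits of *advice* is a list of $2^b$ deterministic algorithms that pays the least of their costs. Theorem 2 determines the need for both advice and randomness.

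**Corollary 2.** *There is an absolute constant $C$ such that the following holds on every $n$-point metric. For $C\log^2n\le\alpha\le n$, the least number of random bits needed to be $\alpha$-competitive is $\log(n/\alpha)\pm O(1)$. The same is true for advice bits. For $\alpha=C\log^2n$, this number is $\log n-2\log\log n\pm O(1)$.*

## 5 Discussion

We determined the worst-case competitive ratio of metrical task systems for every team size, up to an absolute constant. Up to that constant, each random bit halves the ratio until it reaches $\log^2 n$. Our results concern the competitive ratio only. We have not optimized the constants or analyzed the running time.

On an individual metric, Theorem 2 gives $\mathrm{CR}_k(X)=\Theta(n/k)$ for $k\le n/\log^2n$. Corollary 1 gives $\mathrm{CR}_k(X)=\Theta(\mathrm{CR}_\infty(X))$ for $k\ge n$. We do not know whether $\mathrm{CR}_k(X)=\Theta(n/k+\mathrm{CR}_\infty(X))$ also holds in the remaining window when $\mathrm{CR}_\infty(X)=o(\log^2n)$. A second question is whether small teams can reach $(2+o(1))n/k$, which would match the leading constant of the lower bound.

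## Appendix A: Related Work

**Limited randomness and advice.** Reingold et al. (1994) introduced *barely random* algorithms, whose number of random bits does not grow with the input. For metrical task systems, Cosson and Massoulié (2024) showed that $n^2/\epsilon$ agents lose only a factor $1+\epsilon$ against any randomized algorithm. They also showed that $\lceil\log n\rceil$ bits give ratio $O(\log n)$ on the uniform metric. Coester and Cosson (2026) obtained barely random algorithms for the $k$-server problem. The exact trade-off between bits and competitive ratio was recently found for search on a line (arXiv:2612.17040). Emek et al. (2011) studied task systems with advice at every step, whereas Corollary 2 counts advice for the whole input. The connection between task systems and expert advice is developed by Blum and Burch (2000).

**Origins of the techniques.** Tracking a distribution through a transport potential with a fixed offset is the method of Cosson and Massoulié (2024). Lemma 1 is the generalized resistive inverse of Coppersmith et al. (1993). We prove it by the log-determinant argument of optimal design (Kiefer and Wolfowitz, 1960).

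Treating a set of states as one state with an amplified service cost underlies unfair task systems (Bartal et al., 1997; Fiat and Mendel, 2003). The sweeper combines the work function and traversal ideas of Borodin et al. (1992). The centers form a density net (Mettu and Plaxton, 2003; Chan et al., 2006), and Lemma 3 uses ball growing (Awerbuch and Peleg, 1990). The doubling argument in the proof of Corollary 2 is standard (Fiat et al., 1994).

## Appendix B: Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** The case $m=1$ is trivial. Let $J$ be the all-ones matrix. For $e=\{i,j\}$ let $\chi_e=\mathbf e_i-\mathbf e_j$, so that $L=\sum_e\theta_e\chi_e\chi_e^\top$. Maximize
$$\ln\det(L+J)-\sum_e\theta_ed_e\qquad\text{over }\theta\ge0 .$$
The objective is upper semicontinuous, is finite for positive weights, and tends to $-\infty$ as $\|\theta\|\to\infty$. So a maximizer exists, and $L+J$ is invertible there.

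First-order optimality gives $\chi_e^\top(L+J)^{-1}\chi_e\le d_e$, with equality when $\theta_e>0$. Therefore
$$\sum_e\theta_ed_e=\operatorname{tr}\big(L(L+J)^{-1}\big)=m-1 .$$
For the inequality, shift $u$ to have zero sum. Cauchy–Schwarz then gives $\langle\chi_e,u\rangle^2\le d_e\,u^\top(L+J)u=d_e\,u^\top Lu$. ∎

**Proof of Theorem 1.** By Eq (3), the vector $y=Y+b+\eta-Mx_t$ has zero sum. Let $f$ attain $\Phi(y)$, and let $v=y-Lf$ be the gradient of the objective at $f$. Then $v$ has zero sum, and $f$ maximizes $\langle v,\cdot\rangle$ over the $1$-Lipschitz functions. By Kantorovich duality, an optimal transport plan from $v^+$ to $v^-$ uses only pairs $(i,j)$ with $f(i)-f(j)=d(i,j)$.

*A target exists.* Suppose that $Y(i)>\mathrm{cap}_t(i)$. By Eq (4), $y(i)>\eta(i)\ge(Lf)(i)$, so $v(i)>0$. Hence some $j$ has $v(j)<0$ and $f(i)-f(j)=d(i,j)$. For this $j$ we have $y(j)<(Lf)(j)\le\eta(j)$, which gives
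$$Y(j)<Mx_t(j)-b(j)\le\mathrm{cap}_t(j).$$
Each move reduces $\sum_z(Y(z)-\mathrm{cap}_t(z))^+$ by one, so the loop ends.

*Each move lowers the potential.* The move replaces $y$ by $y'=y-\mathbf e_i+\mathbf e_j$. Let $f+u$ be any $1$-Lipschitz function. Then $\langle v,u\rangle\le0$, and so
$$\begin{aligned}\langle f+u,y'\rangle-\tfrac12(f+u)^\top L(f+u)&=\Phi(y)+\langle v,u\rangle-d(i,j)+u(j)-u(i)-\tfrac12u^\top Lu\\&\le\Phi(y)-d(i,j)+\sqrt{d(i,j)\,u^\top Lu}-\tfrac12u^\top Lu\\&\le\Phi(y)-\tfrac12d(i,j).\end{aligned}$$
The second line uses Lemma 1. Thus $\Phi(y')\le\Phi(y)-d(i,j)/2$.

*Summing up.* Replacing $x_{t-1}$ by $x_t$ raises $\Phi$ by at most $M\,W(x_{t-1},x_t)$. The potential starts at most at $M\operatorname{diam}(Z)$ and is never negative. The bound follows. ∎

**Proof of Corollary 1.** Let $x_t$ be the law of the state of a randomized algorithm. Apply Theorem 1 with $Z=X$, $b\equiv1$ and $\mathrm{cap}_t(z)=\lfloor Mx_t(z)\rfloor$, so that $M\le k+3n$. Since $Y\le Mx_t$, the total service cost is at most $M$ times the expected service cost of the algorithm. The total movement cost is at most $2M$ times its expected movement cost, plus $\beta$. Divide by $k$. ∎

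## Appendix C: Proof of Lemma 2

The kept balls are disjoint and have at least $T$ points each, so $|Z|\le n/T$. Every ball $B(i,r(i))$ meets a kept ball of no larger radius. Hence $d(i,Z)\le2r(i)<4\lambda(i)$. Every center is within $\lambda+\lambda/2+\dots\le2\lambda$ of $Z_\lambda$. Thus $d(i,z(i))\le6\lambda(i)$, and $N(z,\lambda)\subseteq B(z,6.5\lambda)$.

*Isolated regions.* At a fixed scale, the sets $N(z,\lambda)$ of the isolated regions are disjoint. If $j\in N(z,\lambda)$, then $\lambda/2\le r(j)<5\lambda/2$, because $r$ is $1$-Lipschitz. For a given $j$, at most three scales satisfy this. So the sets $N(z,\lambda)$ of all isolated regions have total size at most $3n$. This proves the claim on light regions. It also shows that at most $3n/T$ isolated regions are heavy.

*Other regions.* Let $E_\lambda$ be the set of $z\in Z_\lambda$ that have a neighbor $z'\in Z_\lambda\setminus\{z\}$ with $d(z,z')\le13\lambda$. If $z\in E_\lambda\cap Z_{32\lambda}$, then its neighbor lies in $Z_\lambda\setminus Z_{32\lambda}$. Two points of $Z_{32\lambda}$ cannot share a neighbor, since they would be within $26\lambda$ of each other. Hence $|E_\lambda|\le2|Z_\lambda\setminus Z_{32\lambda}|$.

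Each center lies in $Z_\lambda\setminus Z_{32\lambda}$ for at most five scales. So at most $10|Z|\le10n/T$ regions are not isolated. ∎

## Appendix D: Proof of Lemma 3

Let $\Gamma_p(i,h)$ be the set of points reachable from $i$ in at most $h$ hops, each of length at most $p$. Let $p(i)$ be the least scale with $|\Gamma_{p(i)}(i,\sigma)|\ge T$. Since $B(i,p)\subseteq\Gamma_p(i,\sigma)\subseteq B(i,\sigma p)$,
$$r(i)/\sigma\le p(i)<2r(i).\tag{8}$$
In particular, $\lambda(i)/\sigma\le p(i)\le2\lambda(i)$. So $p(\cdot)$ takes at most $\log\sigma+2\le\sigma$ values on each set $P(z,\lambda)$.

We also have
$$p(i)=p\ \text{ and }\ j\in\Gamma_{p/2}(i,\sigma/2)\quad\Longrightarrow\quad p(j)\in\{p/2,\,p,\,2p\}.\tag{9}$$
Indeed, merging hops in pairs gives $\Gamma_{p/4}(j,\sigma)\subseteq\Gamma_{p/2}(j,\sigma/2)\subseteq\Gamma_{p/2}(i,\sigma)$, and the last set has fewer than $T$ points. Similarly, $\Gamma_{2p}(j,\sigma)\supseteq\Gamma_p(j,2\sigma)\supseteq\Gamma_p(i,\sigma)$, and the last set has at least $T$ points.

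**Step 1: clusters.** Treat each scale $p$ separately, starting from $V=X$. While $V$ contains a heavy point $q$ with $p(q)=p$, do the following.

Let $V_h$ be the set reachable from $q$ inside $V$ in at most $h$ hops of length at most $p/2$. Since $|V_{\sigma/2}|<T\le2^{\sigma/2}$, some $h<\sigma/2$ has $|V_{h+1}|\le2|V_h|$. Create the *cluster* $Q=V_{h+1}$, with *seed* $q$ and *core* $V_h$. Then delete the core from $V$.

A cluster has fewer than $T$ points and lies in $B(q,\sigma p/4)$. It is connected by hops of length at most $p/2$. So some closed walk from $q$ visits all of $Q$ and has length at most $|Q|p$.

The cores of one scale are disjoint. By Eq (9), a point belongs to cores of at most three scales. Hence, over all scales,
$$\sum_Q|Q|\le6n.\tag{10}$$

Let $i$ be heavy with $p(i)=p$. The point $i$ is eventually deleted, so some core of scale $p$ meets $B(i,p/4)$. When the first such core is created, the whole ball is still in $V$. The ball has diameter at most $p/2$, so it lies in the corresponding cluster.

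**Step 2: routing the seeds to centers.** Fix a minimum spanning tree $F$ of $X$. For a scale $p$, join all pairs at distance at most $p$. Let $K$ be a connected component of this graph that contains a seed of scale $p$. The edges of $F$ of length at most $p$ inside $K$ form a spanning tree of $K$. Call its length $\ell(K)$. Then
$$\sum_p\sum_K\frac{\ell(K)}p\le\sum_{e\in F}\ \sum_{p\ge d_e}\frac{d_e}p\le2n.\tag{11}$$
If $q\in K$ is a seed of scale $p$, then $|K|\ge T$, and so $r(q)\le\ell(K)$. With Lemma 2 and Eq (8), this gives
$$d(q,z(q))\le6\min\{\sigma p,\ \ell(K)\}.$$

Order the scale-$p$ seeds of $K$ by their first visit on an Euler tour of its tree. The tour has length $2\ell(K)$. Cutting it at multiples of $\sigma p$ splits the seeds into at most $1+2\ell(K)/(\sigma p)$ *runs*.

Give a run with first seed $q$ the *label* $(z(q),p)$. Consider the closed walk that starts at $z(q)$ and visits the seeds of the run in order. The walks of the runs of $K$ have total length at most
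$$4\ell(K)+12\min\{\sigma p,\ell(K)\}\Big(1+\frac{2\ell(K)}{\sigma p}\Big)\le40\,\ell(K).\tag{12}$$
The clusters of a run with label $(z,p)$ lie within $6\sigma p+\sigma p+\sigma p/4\le8\sigma p$ of $z$. Seeds are heavy, and each heavy region produces at most $\sigma$ labels. So there are at most $13\sigma n/T$ labels.

**Step 3: cells.** For a label $(z,p)$, list its clusters $Q_1,Q_2,\dots$ run after run. Let $q_1,q_2,\dots$ be their seeds, and let $q_0=z$. Put
$$\omega_a=|Q_a|+d(q_{a-1},q_a)/p<T+16\sigma\le2T.$$
By Eqs (10)–(12) and the triangle inequality, the $\omega_a$ of all labels sum to at most $6n+80n=86n$.

Cut each list into blocks, closing a block as soon as its total $\omega=\sum\omega_a$ reaches $T$. Then $\omega<3T$, and only the last block of a list can have $\omega<T$. The union of the clusters of a block is a cell, with center $z$, scale $p$ and weight $\mu=\max\{\omega,T/\sigma\}$.

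We have $|S|\le\omega\le\mu$. Visiting the clusters of the block in order gives a walk through the cell of length at most $\omega p$. Ordering the points by first visit proves (a). Step 1 proves (b). The weights sum to at most $86n+(13\sigma n/T)(T/\sigma)=99n$, which is (c). ∎

## Appendix E: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Order $S$ as in Lemma 3(a), and note that $\operatorname{diam}(S)\le\mu p$. The sweeper works in epochs. Just before each epoch it sets $g\equiv0$ on $S$. It updates $g$ by the work function recurrence restricted to $S$, with minimizers $\tilde\pi_t$. Eq (1) holds for $g$ and $\tilde\pi$. At step $t$, there are two cases.

- If $\min g_t\ge p$, the sweeper serves the task at a minimizer of $c_t$ on $S$. This is the *final step* of the epoch.
- Otherwise it moves to $y_t=\tilde\pi_t(u_t)$, where $u_t$ is chosen as follows. If $t$ is the first step of the epoch or $g_t(y_{t-1})\ge p$, then $u_t$ is the first point in the order with $g_t(u_t)<p$. We call this a *restart*. In all other cases, $u_t=y_{t-1}$.

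We claim that an epoch costs at most $8\mu p$, apart from the service cost of its final step. Let $\bar g_t=\min\{g_t,p\}$. Over an epoch, $\sum_{i\in S}\bar g_t(i)$ grows by at most $\mu p$. In the next three items, $t$ ranges over the non-final steps.

*Service.* Since $g_t(y_t)\le g_t(u_t)<p$, Eq (1) gives $c_t(y_t)=\bar g_t(y_t)-\bar g_{t-1}(y_t)$. These costs sum to at most $\mu p$.

*Moves from $u_t$ to $y_t$.* By Eq (1), $d(u_t,y_t)=\bar g_t(u_t)-\bar g_t(y_t)$. After the first step, we have $\bar g_t(u_t)\le\bar g_t(y_{t-1})$. Telescoping gives
$$\sum_td(u_t,y_t)\le p+\sum_{t\text{ not first}}\big(\bar g_t(y_{t-1})-\bar g_{t-1}(y_{t-1})\big)\le2\mu p.$$

*Moves from $y_{t-1}$ to $u_t$ after the first step.* These occur only at restarts. Route each one back through the previous restart point. The return legs cost at most $2\mu p$ in total, by the last bound. Restart points only advance in the order, so the remaining legs cost at most $\mu p$.

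The move to the first $u_t$ and the move in the final step cost at most $\mu p$ each. This proves the claim.

Now consider the path $o$. Every completed epoch contained in $[t_1,t_2]$ accounts for at least $p$ of its cost $C$, because the epoch ends with $\min g\ge p$. At most two other epochs meet $[t_1,t_2]$. In a final step, the service cost of the sweeper is at most $c_t(o_t)$. Its total cost is therefore at most
$$8\mu p\,(2+C/p)+C\le16\mu p+9\mu C.\qquad∎$$

**Proof of Lemma 5.** A trip in a cell pays at most $A$ for following the sweeper. It pays at most $2h_s$ for leaving and returning to the center.

Now consider a trip in a light region $(z,\lambda)$. Suppose that it is launched at step $t_1$ at the fresh point $i$, and that $t_2$ is the last step at which it is launched or advanced. Put $y_{t_1}=i$ and $y_t=\pi_t(y_{t-1})$ for $t_1<t\le t_2$. If the trip expires, it does not visit $y_{t_2}$.

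All the $y_t$ that it does visit lie in $B(i,\lambda/4)\subseteq N(z,\lambda)$. By Eq (1), its service cost is at most $A$. Let $\Lambda=\sum_{t=t_1+1}^{t_2}d(y_{t-1},y_t)$. Eq (1) also gives
$$\Lambda=\sum_{t=t_1+1}^{t_2}\big(w_t(y_{t-1})-w_{t-1}(y_{t-1})\big)+w_{t_1}(i)-w_{t_2}(y_{t_2}).$$
The sum is at most $A$. By monotonicity and freshness,
$$w_{t_1}(i)-w_{t_2}(y_{t_2})\le w_{t_1}(i)-w_{t_1}(y_{t_2})\le d(i,y_{t_2})/2\le\Lambda/2.$$
Hence $\Lambda\le2A$, and the trip costs at most $3A+2h_s$. If it expires, then $\Lambda>\lambda/4=h_s/28$, and so $2h_s\le112A$. ∎

## Appendix F: Proof of Lemma 6

We first build an offline path that is cheap for the tasks $a_t$. We then compete against it.

**A fresh path.** Let $o_H$ minimize $w_H$. Going backward, let $o_{t-1}$ minimize $w_{t-1}(j)+d(j,o_t)/2$ over $j$. By the triangle inequality, each $o_t$ is fresh at step $t$. Put $\phi_t=w_t(o_t)$. By Eq (1),
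$$\phi_t=w_{t-1}(o_t)+c_t(o_t)\qquad\text{and}\qquad w_{t-1}(o_t)\ge\phi_{t-1}+\tfrac12d(o_{t-1},o_t).\tag{13}$$
Since $\phi_0=0$ and $\phi_H\le\mathrm{OPT}$, the path $o$ has length at most $2\,\mathrm{OPT}$.

**A lazy path.** Let $e_1=o_1$. For $t>1$, let $e_t=e_{t-1}$ if $d(o_t,e_{t-1})\le\rho(e_{t-1})$, and let $e_t=o_t$ otherwise. A *stay* is a maximal interval on which $e$ is constant.

The path $e$ is a shortcut of $o$, so its length is at most $2\,\mathrm{OPT}$. Every stay except the last is followed by a move longer than the radius of its point. Hence the radii of the stays sum to at most $2\,\mathrm{OPT}+\beta$.

We claim that every stay $[t_1,t_2]$ at a point $i$ satisfies
$$\sum_{t=t_1}^{t_2}a_t(i)\le O\big(\phi_{t_2}-\phi_{t_1-1}+\rho(i)\big).\tag{14}$$
During the stay, $o_t\in B(i,\rho(i))$. If $i$ is heavy, this ball lies in the cell $s(i)$. Then Eq (14) follows from Lemma 4 and Eq (13).

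If $i$ is light, then the fresh points $o_t$ keep $s=s(i)$ open throughout the stay. The definition of $A_t(s)$ has fewer than $2T$ terms, and each of its points $j$ is within $2h_s$ of these $o_t$. So
$$w_{t_2}(j)\le\phi_{t_2}+2h_s,\qquad w_{t_1-1}(j)\ge w_{t_1-1}(o_{t_1})-2h_s\ge\phi_{t_1-1}-2h_s .$$
Since $\mu_s=3T$ and $h_s=28\rho(i)$, Eq (14) follows.

Summing Eq (14) over the stays gives $\sum_ta_t(e_t)\le O(1)\,\mathrm{OPT}+\beta$.

**The ultrametric.** Draw $\tau$ from (F3). Let $U(i,i)=0$, and for $i\ne j$ let
$$U(i,j)=\frac{\max\{\tau(i,j),\,R(i),\,R(j)\}}{\log n}.$$
This is an ultrametric, and $D\le3(\log n)\,U$. Neither the tasks $a_t$ nor the path $e$ depend on $\tau$. By (F3) and Eq (6),
$$\mathbb E\,U(i,j)\le O\big(d(i,j)+\rho(i)+\rho(j)\big).$$
So the expected $U$-length of $e$ is at most $O(1)\,\mathrm{OPT}+\beta$. The same bound therefore holds for the expected offline optimum of the tasks $a_t$ on $(X,U)$. Running the algorithm of (F4) on this instance gives both inequalities of the lemma, once we deal with the infinite costs.

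**Infinite costs.** At step $t$, pick a fresh point $i_t$. Its home station is open. Give the algorithm the finite cost $a_t(i_t)+2\operatorname{diam}(X,U)$ in place of $\infty$. Whenever the algorithm selects a point with such a cost, let $\xi_t=i_t$ instead.

This does not increase the service cost. It increases the $U$-movement by at most the service cost of the algorithm. Both bounds are therefore preserved, and $s(\xi_t)$ is always open. ∎

## Appendix G: Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.**

*Correctness.* Suppose that line 3 launches a trip in $s$. Since $s$ is the last station with $G_t(s)\ge q+1$, we have $m_t(s)>0$. So $s$ is open, by Lemma 6.

Consider a tower with total mass $u=\sum_sm_t(s)$ and $\kappa=3T/\mu\ge1$. After line 3, all its slots with $q+1\le\kappa u$ are full. Its number of running trips is thus at least
$$\max\{\kappa u-2,\,0\}\ge u-\frac2\kappa=u-\frac{2\mu}{3T}.$$
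Summing over the towers at a center gives Eq (4), so Theorem 1 applies.

Riders occupy distinct running trips. Hence a center with more agents than capacity has an idle agent, as line 4 requires. After line 4, no center has more agents than running trips, so line 5 succeeds.

*Accounting.* An agent leaves a trip only when the trip ends. So each trip has at most one rider during its life. By the triangle inequality, the cost of boarding a trip late is at most the movement cost of the trip so far. The total cost of the team is therefore at most the cost of all trips, plus the distance moved by Algorithm 1, plus $\beta$.

By Lemma 5, the cost of the trips consists of a price term and a height term. The height term concerns only trips that are recalled or are still running at the end. The latter contribute at most $\beta$.

*Prices.* Fix a step $t$ and a station $s$. A trip that is advanced in slot $q$ and in a station $s'\ge s$ has $q\le G_t(s')\le G_t(s)$. So at most $G_t(s)$ trips are advanced in the stations $s'\ge s$. The same holds for launched trips.

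Prices are nonnegative and nondecreasing along a tower. Summation by parts therefore bounds the prices of all trips launched or advanced at step $t$ by
$$2\sum_s\kappa_s\,m_t(s)\,A_t(s)=6TM\;\mathbb E\,a_t(\xi_t).\tag{15}$$

*Recalls.* Fix a station $s$ and a slot $q$. Between the launch and the recall of a trip in $s$ and $q$, the value $G_t(s)$ crosses the interval $[q,q+1]$ downward. These crossings do not overlap in time for the same $q$, and they do not overlap in value for different $q$. Hence the number of recalls in $s$ is at most $\sum_t|G_t(s)-G_{t-1}(s)|$.

Heights at least double along a tower, so $\sum_{s\le s'}h_s\le2h_{s'}$. It follows that
$$\sum_{\text{recalled trips}}h_s\le2\sum_t\sum_s\kappa_sh_s\,|m_t(s)-m_{t-1}(s)|\le2M\;\mathbb E\sum_tD(\xi_{t-1},\xi_t).\tag{16}$$
The last inequality holds because $|m_t(s)-m_{t-1}(s)|$ is at most $M$ times the probability that $s(\xi)$ enters or leaves $s$ at step $t$.

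*Moves between centers.* By Eq (6), $W(x_{t-1},x_t)\le\mathbb E\,D(\xi_{t-1},\xi_t)$. By Theorem 1, the distance moved by Algorithm 1 is at most
$$2M\;\mathbb E\sum_tD(\xi_{t-1},\xi_t)+\beta.\tag{17}$$

Combining Eqs (15)–(17) with Lemma 6 bounds the total cost by $O(MT)\,\mathrm{OPT}+\beta$. By Eq (7), $MT\le kT+76n$. This proves the upper bound.

*Lower bounds.* If a team is $\alpha$-competitive, then its first member is $k\alpha$-competitive. So $\alpha\ge(2n-1)/k$ by (F1). Following a uniformly random member shows that $\mathrm{CR}_k(X)\ge\mathrm{CR}_\infty(X)$. On the metrics of (F2), both bounds hold, and so $\mathrm{CR}_k(X)=\Omega(n/k+\log^2n)$. ∎

**Proof of Corollary 2.** For a large enough $C$, Theorem 2 gives an $\alpha$-competitive team whenever $k=2^b\ge Cn/\alpha$. Random bits can select a random member of this team, and advice bits can select its best member.

For the lower bound it suffices to consider advice, since a minimum is at most an average. Suppose that the best of $k=2^b$ deterministic algorithms always has cost $V\le\alpha\,\mathrm{OPT}+\beta$. Order the pairs $(r,a)$ with $r\in\{0,1,\dots\}$ and $1\le a\le k$ lexicographically. At each step, find the first pair such that algorithm $a$ has paid at most $2^r\Delta$, including the current step, and follow algorithm $a$.

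The chosen pair only advances in the order. While it equals $(r,a)$, we pay at most $2^r\Delta+\Delta\le2^{r+1}\Delta$. The last value of $r$ satisfies $2^r\Delta\le\max\{\Delta,2V\}$. So this deterministic algorithm pays at most $8kV+4k\Delta$. By (F1), $8k\alpha\ge2n-1$, which gives $b\ge\log(n/\alpha)-3$. ∎
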